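\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\newcommand{\rr}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\rel}{F^{\mathcal R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{Polynomial smoothed bounds for Kleene and policy iteration\\
in static analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a smoothed analysis of the fixpoint algorithms that compute
numerical invariants in abstract interpretation. We consider monotone
equations on a bounded box, depending on one random parameter which raises
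every right-hand side at a given minimal rate. With high probability, Kleene
iteration converges to the least fixpoint and gains one bit every
polynomially many steps. No continuity, convexity or contraction is assumed.
We apply this to Shor's relaxation for affine programs with bounded variables
and quadratic tests, with linear or non-concave quadratic templates, when all
statements are subject to a noise of random level. Max-strategy iteration
then finds the exact least fixpoint, and the expected number of semi-definite
programs that it solves is polynomial in the size of the program, the
magnitude of its coefficients and the inverse of the noise range. For
min-policy iteration, provided that the Lagrange multipliers it needs exist,
we identify the limit and give a polynomial initialization from which, with
high probability, it converges to the least fixpoint. When the bounds receive
independent random margins, its convergence becomes quadratic after
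polynomially many steps, again with high probability.
\end{abstract}

\section{Introduction}

We bound the number of iterations needed to solve the semantic equations of a
template abstract domain, after a small random perturbation. In such a domain
an invariant is a vector of upper bounds on finitely many functions of the
program variables, and the best invariant that the analysis can prove is the
least fixpoint of a monotone map $F$~\cite{CC77}. Adj\'e, Gaubert and
Goubault~\cite{AGG12} extended this approach to quadratic templates. They
evaluate $F$ by Shor's relaxation and solve the equations by policy
iteration, which never takes more than six iterations in their experiments.
They left three questions open: the complexity of policy iteration, the
minimality of the fixpoint that it finds, and the convergence of Kleene
iteration to a fixpoint.

The last difficulty already appears in the program of Figure~\ref{running}.
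The upper bound on $x$ at the loop head satisfies $v=F(v)$, where
\[
F(v)=\max\Big(1,\ \frac{\min(v,2)+2}{2},\ g(v)\Big),\qquad
g(v)=\begin{cases}3&\text{if }v\ge2,\\-\infty&\text{otherwise.}\end{cases}
\]
The Kleene iterates $1,3/2,7/4,\dots$ tend to $2$, which is not a fixpoint.
If $F$ is multiplied by $e^t$ for a small $t>0$, they cross $2$ after
$O(\log(1/t))$ steps and stop at the least fixpoint $3e^t$. Any given $t$ is
bad for some other program, however, and a functional may have exponentially
many fixpoints and expand distances between them. Our starting point is that,
for each functional, monotonicity alone forces the bad values of $t$ to be
rare.

\begin{figure}[ht]
\centering
\begin{minipage}{6cm}
\begin{verbatim}
x = [0,1];
while (true) {
  if (x >= 2) x = 3;
  else x = (x+2)/2; }
\end{verbatim}
\end{minipage}
\caption{A program on which Kleene iteration does not converge to a fixpoint}
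\label{running}
\end{figure}

\paragraph{Contributions of the paper}
In Section~\ref{families} we consider monotone self-maps $F_t$ of a box in
$[1,R]^N$ such that $F_{t+s}\ge e^sF_t$, with $t$ uniform in $[0,\sigma]$.
This covers programs with bounded variables whose statements are subject to
noise. It also covers bounded equations to which the analyzer adds a relative
safety margin.

In Section~\ref{kleene} we show that, with probability at least $1-\delta$,
Kleene iteration reaches the least fixpoint up to a relative error $\epsilon$
in
\[
O\Big(\frac{N\log R}{\sigma\delta}\,\log\frac{N\log R}{\epsilon}\Big)
\]
steps (Theorem~\ref{thm:kleene}). This holds for arbitrary monotone maps. The
factor $(\log R)/(\sigma\delta)$ is necessary for every algorithm that only
evaluates the map (Proposition~\ref{prop:lower}).

Section~\ref{policy} treats maxima of concave maps, such as the functionals
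given by Shor's relaxation. When they are semi-algebraic, the max-strategy
iteration of Gawlitza and Seidl~\cite{GS12}, with greedy improvement,
computes the exact least fixpoint in an expected polynomial number of
iterations (Theorem~\ref{thm:max}). The min-policy iteration of~\cite{AGG12},
started at the top of the box, converges geometrically to the \emph{greatest}
fixpoint in the box (Theorem~\ref{thm:min}). In the semi-algebraic case,
after a polynomial number of ascending steps, it converges with high
probability to the least one (Theorem~\ref{thm:warm}). As in~\cite{AGG12},
the statements on min-policy iteration require the selected Lagrange
multipliers to exist. Theorem~\ref{thm:programs} sums up the consequences for
noisy programs, including a polynomial bound in the bit model that needs no
constraint qualification.

In Section~\ref{quadratic} each bound receives its own random margin. With
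high probability, min-policy iteration then reaches the accuracy $\epsilon$
in a polynomial number of steps plus $O(\log\log(1/\epsilon))$. No smoothness
or non-degeneracy of the relaxation is assumed.

All these results concern the perturbed equations. Their solutions are sound
invariants of the original program, but they need not be close to its best
invariant. In particular, a perturbation can destroy an invariant without
stability margin, such as that of the symplectic scheme in~\cite{AGG12}.

\paragraph{Related work}
Min-policy iteration entered static analysis in~\cite{CGGMP05,GGTZ07}. It can
be made to return the least fixpoint for nonexpansive piecewise affine
maps~\cite{AGG14}. Max-strategy iteration always returns the least fixpoint,
within exponentially many steps~\cite{GS12}. Gawlitza and
Monniaux~\cite{GM12} conjectured that it is usually fast, and Monniaux and
Seidl~\cite{MS26} leave the speed of the value iterations in their variant as
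future work. We know of no earlier polynomial bound, worst-case or smoothed,
for these algorithms on general template equations. Policy iteration is
exponential in the worst case already for games and Markov decision
processes~\cite{Fri09,Fea10}.

For general monotone maps on a grid, computing the least fixpoint is NP-hard
even in dimension one~\cite{EPRY20}. Some fixpoint can be found in
quasi-polynomial time~\cite{CGLY26}. This cannot be done with polynomially
many queries~\cite{CGLRY26}, nor in polynomial time under cryptographic
assumptions~\cite{BFHS26}. The recent polynomial algorithms for stochastic
games and max-norm contractions, see~\cite{ACIT26} and the references there,
rely on a nonexpansiveness that semantic functionals lack in general.

Smoothed analysis is due to Spielman and Teng~\cite{ST04}. Polynomial
smoothed bounds are known for deterministic discounted and mean-payoff
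games~\cite{LS26,ACL26}. Christ and Yannakakis~\cite{CY23} prove
superpolynomial lower bounds for Markov decision processes under a different
perturbation, which keeps the transitions stochastic. The idea that noise can
make a verification procedure terminate appears in~\cite{Fra99}.

We borrow several techniques. Selecting a parameter at which a monotone
quantity has a bounded slope is Struwe's monotonicity trick~\cite{Str88},
which we make quantitative by the Hardy--Littlewood maximal inequality. The
elimination of one branch per phase in Theorem~\ref{thm:max} comes from
Ye~\cite{Ye11} and Hansen, Miltersen and Zwick~\cite{HMZ13}, see
also~\cite{AG13}. These works assume a global contraction, whereas here a
local substitute has to be derived. Section~\ref{quadratic} views policy
iteration as Newton's method~\cite{PB79}.

\section{Increasing families of semantic equations}
\label{families}

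\subsection{Definitions}
Vectors are ordered coordinatewise, and $v\ll w$ means that $v_i<w_i$ for all
$i$. We write $\one$ for the all-one vector, $\norm{\cdot}$ for the maximum
norm and $|\cdot|$ for the Euclidean norm. Logarithms are natural. A vector
$v$ is a \emph{postfixpoint} of $H$ if $H(v)\le v$, and a \emph{prefixpoint}
if $v\le H(v)$. It is a \emph{strict} one if the inequality holds with $\ll$.

\begin{defi}[Increasing family]
Let $R\ge3$, $0<\sigma\le1$, $u\in[1,R]^N$, and let $X$ be the box
$[\one,u]$. An \emph{increasing family} consists of monotone maps
$F_t:X\to X$, for $t\in[0,\sigma]$, such that
\begin{equation}\label{eq:growth}
F_{t+s}(v)\ge e^sF_t(v)\qquad\text{for }v\in X,\ 0\le t\le t+s\le\sigma .
\end{equation}
We denote by $\mu(t)$ and $\nu(t)$ the least and the greatest fixpoint of
$F_t$ in $X$.
\end{defi}

Throughout, $L=\log R$ and $\delta\in(0,1/2]$. By Tarski's theorem, $\mu(t)$
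lies below every postfixpoint in $X$ and $\nu(t)$ lies above every
prefixpoint in $X$. So both are non-decreasing in $t$, and
\eqref{eq:growth} then gives
\begin{equation}\label{eq:speed}
w(t+s)\ge e^sw(t)\qquad\text{for }w\in\{\mu,\nu\},\ s\ge0 .
\end{equation}
We measure relative errors by $\Delta(v,w)=\sum_i|\log v_i-\log w_i|$. On $X$
we have
\[
\norm{v-w}\le R\,\Delta(v,w)\qquad\text{and}\qquad
\Delta(v,w)\le N\norm{v-w}.
\]

\begin{defi}[Concave type]\label{def:concave}
An increasing family is of \emph{concave type} if there is a set of $m$
\emph{branches}, partitioned into $B_1,\dots,B_N$, such that
$F_t(v)_i=\max_{b\in B_i}f_b(v,t)$ on $X$, where:
\begin{enumerate}[(a)]
\item $f_b(\cdot,t):\rr^N\to\rr\cup\{-\infty\}$ is the infimum of a non-empty
set $A_b(t)$ of monotone affine functions;
\item $f_b(v,t+s)\ge e^sf_b(v,t)$ whenever $v\in X$, $s\ge0$ and
$f_b(v,t)>0$;
\item each $B_i$ contains a branch that is independent of $v$ and at least
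$1$.
\end{enumerate}
Its \emph{switching number} is the least $D\in\{1,2,\dots,\infty\}$ such
that, for all $i$, $b\in B_i$ and $\theta\in(0,1)$, the set
$\{t\mid f_b(\mu(t),t)\ge\theta\mu_i(t)\}$ is a union of at most $D$
intervals.
\end{defi}

Only $\log D$ will enter our bounds.

\begin{lem}\label{lem:switch}
Suppose that $m\le S$ and that, after a monotone change of parameter, each
relation $y\le f_b(v,t)$ is defined by a first-order formula over $\rr$ with
a fixed number of quantifier blocks, at most $S$ variables and at most $S$
polynomials of degree at most $S$. Then $\log D$ is bounded by a polynomial
in $S$.
\end{lem}

\begin{proof}
The relation $v=\mu(t)$ says that $v$ is a postfixpoint in $X$ which lies
below every postfixpoint in $X$. Hence each set in
Definition~\ref{def:concave} is defined by a formula of size polynomial in
$S$, with one free variable and a fixed number of quantifier blocks. By
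quantifier elimination~\cite[Chapter~14]{BPR06}, such a formula is equivalent
to a quantifier-free one in which the number and the degrees of the
polynomials are at most $2^{\mathrm{poly}(S)}$. The endpoints of the
intervals are among the roots of these polynomials.
\end{proof}

\subsection{Programs with noise}
\label{noise}

A program with variables $x\in\rr^d$ is a finite directed graph of control
points. Each edge carries quadratic tests $r(x)\le0$ and an affine assignment
$x:=T(x)$. Entry edges have no source, and their tests describe the initial
states. We assume that the variables are bounded and scaled, so that every
edge also carries the guard $|x|^2\le1$.

Let $P$ be a finite set of templates $p(x)=x^TA_px+b_p^Tx$. We assume that
each one is a non-zero linear form or is not concave, and we scale it so that
\[
\text{either } A_p=0\text{ and }|b_p|\ge1,\qquad\text{or }
A_p\text{ has an eigenvalue }\ge1 .
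\]
Let $S$ be the total number of variables, control points, edges, tests and
templates. Let $W\ge1$ bound the absolute values of all coefficients after
these scalings.

In the \emph{program with noise level} $t\in[0,\sigma]$, each test becomes
$r(x)\le t$ and each assignment becomes $x:=T(x)+\omega$, with any $\omega$
such that $|\omega|^2\le t$. The guard $|x|^2\le1$ is unchanged. For an edge
leaving the point $j$ and a template $p$, Shor's relaxation gives the bound
\begin{multline}\label{eq:shor}
g(v,t)=\inf_{\lambda,\alpha,\beta\ge0}\ \sup_{x,\omega}\ \Big[
p(T(x)+\omega)+\sum_{q\in P}\lambda_q\big(v_{j,q}-q(x)\big)\\
+\sum_r\lambda_r\big(t-r(x)\big)+\alpha(1-|x|^2)+\beta(t-|\omega|^2)\Big],
\end{multline}
where the sum over $q$ is absent for an entry edge. The coordinate $(j',p)$
of the relaxed functional $\rel_t$ is the maximum of these bounds over the
edges entering $j'$. This is the relaxed semantics of~\cite{AGG12} for the
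noisy program.

\begin{prop}\label{prop:noise}
After a translation of the bounds and an encoding of the value $-\infty$, the
fixpoints of $\rel_t$ are those of an increasing family of concave type with
parameter $t/(2R)\in[0,\sigma/(2R)]$. The numbers $N$, $m$ and $\log D$ are
polynomially bounded in $S$, and $R$ is polynomially bounded in $S$ and $W$.
\end{prop}

\begin{proof}
For a quadratic function $h$ of $(x,\omega)$, let $M(h)$ be its symmetric
matrix in the coordinates $(1,x,\omega)$, and put $Y(h)=\tr(M(h)Y)$. The
semi-definite program~\eqref{eq:shor} is strictly feasible, as one sees by
taking $\alpha$ and $\beta$ large. By conic
duality~\cite[Theorem~2.4.1]{BTN01},
\begin{multline}\label{eq:primal}
g(v,t)=\max\big\{Y(p(T(x)+\omega))\ \big|\ Y\succeq0,\ Y(1)=1,\
Y(|x|^2)\le1,\\
Y(|\omega|^2)\le t,\ Y(q)\le v_{j,q}\text{ and }Y(r)\le t
\text{ for all }q,r\big\},
\end{multline}
with $\max\emptyset=-\infty$.

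We claim that $g(v,t+s)\ge g(v,t)+s/2$. Take an optimal $Y$ at level $t$. If
$A_p$ has a unit eigenvector $a$ with eigenvalue at least $1$, add $saa^T$ to
the $\omega$-block of $Y$. If $p$ is linear, apply to $Y$ the substitution
$\omega\mapsto\omega+(\sqrt{t+s}-\sqrt t)\,b_p/|b_p|$. In both cases the new
matrix is feasible at level $t+s$, and the objective has grown by at least
$s/2$.

Feasible matrices have trace at most $3$. So there is an integer $C\ge0$,
polynomially bounded in $S$ and $W$, which bounds the absolute values of the
objective and of all $Y(q)$. Add $C+3$ to all bounds, and put $R=2C+3$ and
$u=R\one$. Every finite branch value now lies in $[3,R]$, and a bound smaller
than $3$ makes all outgoing edges infeasible. Add to each coordinate the
branch $1+t/2$. This value has the same effect as $-\infty$, so the fixpoints
correspond. The logarithm of a finite branch grows by at least $s/(2R)$
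between $t$ and $t+s$, which gives (b) and~\eqref{eq:growth} for the
parameter $t/(2R)$. Formula~\eqref{eq:shor} gives (a). Finally,
Lemma~\ref{lem:switch} applies to~\eqref{eq:primal}, with $Y=ZZ^T$.
\end{proof}

\subsection{Equations with margins}
\label{margins}

The perturbation may also come from the analyzer. Adding a small margin to
the equations is suggested in~\cite{AGG12} as a protection against rounding
errors. Take any monotone semantic functional, choose a finite floor for each
bound, join the functional with these floors, and translate the floors to
$1$. This is sound, and it does not change the least fixpoint if the floors
lie below it. Call the result $F$, and assume that
\begin{equation}\label{eq:bounded}
e^\sigma F(u)\le u\qquad\text{for some }u\in[1,R]^N .
\end{equation}
Then $F_t=e^tF$ is an increasing family. Under~\eqref{eq:bounded} it is of
concave type for Shor's relaxation with arbitrary quadratic templates, and
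for affine programs with linear tests and templates. In this model the
magnitude of the bounds enters our estimates only through $\log R$.

One can enforce~\eqref{eq:bounded} by replacing $F$ with
$\min(F,e^{-\sigma}R\one)$. A fixpoint at which this cap is not reached is a
fixpoint of the uncapped equations, and reaching it signals an overflow.

\section{Kleene iteration}
\label{kleene}

In this section $F_t$ is an arbitrary increasing family.

\subsection{A condition number}

\begin{defi}
Let $\varphi(t)=\sum_i(\log\mu_i(t)+\log\nu_i(t))$ and
$d(t)=\min(t,\sigma-t)$. The \emph{condition number} at $t\in(0,\sigma)$ is
\[
\kappa(t)=\max\Big(\frac{NL}{d(t)},\
\sup_{0<|s|<d(t)}\frac{|\varphi(t+s)-\varphi(t)|}{|s|}\Big)\in[2,+\infty].
\]
\end{defi}

All the terms of $\varphi$ are non-decreasing. Hence, for $w\in\{\mu,\nu\}$,
\begin{equation}\label{eq:lip}
\Delta\big(w(t),w(t+s)\big)\le\kappa(t)\,|s|\quad\text{if }|s|<d(t),
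\qquad\text{and}\qquad d(t)\ge1/\kappa(t).
\end{equation}
We recall the one-dimensional maximal inequality with its proof.

\begin{lem}\label{lem:maximal}
Let $\psi$ be a monotone function on an interval $I$, with total variation at
most $V$, and let $K>0$. The set of $t\in I$ such that
$|\psi(t')-\psi(t)|>K|t'-t|$ for some $t'\in I$ has measure at most $2V/K$.
\end{lem}

\begin{proof}
Extend $\psi$ to $\rr$ by constants. Its Stieltjes measure has mass at most
$V$. Each $t$ in the set lies in an open interval whose mass exceeds $K$
times its length. A compact subset of the union of these intervals is covered
by finitely many of them, and in a minimal such cover no point lies in three
intervals. The lengths in this cover add up to at most $2V/K$.
\end{proof}

\begin{prop}\label{prop:tail}
For every $K>0$, the set $\{t\mid\kappa(t)>K\}$ has measure at most $6NL/K$.
\end{prop}

\begin{proof}
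By monotonicity the supremum may be restricted to rational $s$, so $\kappa$
is measurable. The set where $d(t)<NL/K$ has measure at most $2NL/K$. Apply
Lemma~\ref{lem:maximal} to $\varphi$, which takes its values in $[0,2NL]$.
\end{proof}

\subsection{Geometric convergence}

A vector with a small residual is a postfixpoint or a prefixpoint of a
neighbouring map of the family. This turns~\eqref{eq:lip} into a contraction
estimate.

\begin{lem}\label{lem:contraction}
Let $v\in X$ and $\kappa=\kappa(t)<\infty$.
\begin{enumerate}[\upshape(1)]
\item If $v\le F_t(v)$ and $v\le\mu(t)$, then
$\Delta(F_t(v),\mu(t))\le(1-1/\kappa)\,\Delta(v,\mu(t))$.
\item If $v\ge F_t(v)$ and $v\ge\nu(t)$, then
$\Delta(F_t(v),\nu(t))\le(1-1/\kappa)\,\Delta(v,\nu(t))$.
\end{enumerate}
\end{lem}

\begin{proof}
(1). Let $r=\Delta(v,F_t(v))$. Since $v\le F_t(v)\le\mu(t)$, we have
\[
\Delta(F_t(v),\mu(t))=\Delta(v,\mu(t))-r ,
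\]
so it suffices to prove that $\Delta(v,\mu(t))\le\kappa r$. If $r\ge d(t)$,
this follows from $\Delta\le NL\le\kappa\,d(t)$. Otherwise
$F_{t-r}(v)\le e^{-r}F_t(v)\le v$. Thus $\mu(t-r)\le v\le\mu(t)$, and
\eqref{eq:lip} concludes.

(2). With the same $r$, if $r<d(t)$ then $F_{t+r}(v)\ge e^rF_t(v)\ge v$, so
that $\nu(t)\le v\le\nu(t+r)$. The rest is unchanged.
\end{proof}

\begin{thm}\label{thm:kleene}
For every increasing family, every $t\in(0,\sigma)$ and every $k\ge0$,
\[
\Delta\big(F_t^k(\one),\mu(t)\big)\le NL\,e^{-k/\kappa(t)},\qquad
\Delta\big(F_t^k(u),\nu(t)\big)\le NL\,e^{-k/\kappa(t)} .
\]
In particular, for almost every $t$ the ascending Kleene sequence converges
to the least fixpoint. For $t$ uniform in $[0,\sigma]$, we have
$\kappa(t)\le6NL/(\sigma\delta)$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
The ascending iterates satisfy the hypotheses of
Lemma~\ref{lem:contraction}(1), and the descending ones those of (2). The
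other assertions follow from Proposition~\ref{prop:tail}.
\end{proof}

\subsection{Safe invariants from inexact evaluations}

Ascending iterates are not invariants, and semi-definite programs are solved
only approximately. We deal with both points by outward rounding, as in the
acceleration of~\cite{AGG12} and in $\epsilon$-inflation~\cite{Rum98}. An
\emph{$\eta$-evaluation} at $v$ is a vector $y$ such that
\[
F_t(v)\le y\le F_{t+\eta}(e^\eta v).
\]
The \emph{inflated iteration} starts from $v=\one$ and repeats the following
step: compute an $\eta$-evaluation $y$ at $v$, return $v$ if $y\le v$, and
otherwise replace $v$ with $\max(v,(1+\eta)y)$. Counting the increments gives
only $O(NL/\eta)$ steps. The condition number makes the dependence on $\eta$
logarithmic.

\begin{prop}\label{prop:inflate}
If $\kappa(t)\le K$ and $0<\eta\le1/(4K)$, the inflated iteration stops after
at most $K\log(NL/\eta)+8K+2$ evaluations. It returns a postfixpoint $v$ of
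$F_t$ with $\mu(t)\le v\le\mu(t+3\eta)$. In particular
$\Delta(v,\mu(t))\le3K\eta$.
\end{prop}

\begin{proof}
We have $3\eta<d(t)$. Put $w=\mu(t+3\eta)$. The inequality $e^\eta v\le w$
holds initially by~\eqref{eq:speed}. It is preserved, because
\[
e^\eta(1+\eta)y\le e^{2\eta}F_{t+\eta}(w)\le F_{t+3\eta}(w)=w .
\]
So all evaluations take place in $X$. The $k$-th iterate is at least
$F_t^k(\one)$. After $\lceil K\log(NL/\eta)\rceil$ steps,
Theorem~\ref{thm:kleene} and~\eqref{eq:lip} therefore give
$\Delta(v,w)\le\eta+3K\eta\le4K\eta$. Every step but the last decreases
$\Delta(v,w)$ by at least $\log(1+\eta)\ge\eta/2$, so at most $8K$ such steps
remain. At the end $F_t(v)\le y\le v$, whence $v\ge\mu(t)$.
\end{proof}

\subsection{A lower bound}

\begin{prop}\label{prop:lower}
Let $N=1$, $L\ge2$ and $\delta\le1/4$. Consider a randomized algorithm that
receives $t$, uniform in $[0,\sigma]$, and evaluates $F$ at most $q$ times.
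Suppose that, for every increasing family of the form $F_t=e^tF$ on $[1,R]$,
it finds $\log\mu(t)$ within $4\sigma\delta$ with probability at least
$1-\delta$. Then $q\ge L/(32\sigma\delta)-2$.
\end{prop}

\begin{proof}
We use the coordinate $x=\log v$. Put $\eta=4\sigma\delta$,
$J=\lfloor(L-\sigma)/(3\eta)\rfloor$ and $\Phi(x)=\min(x,L-\sigma)$. We have
$J\ge L/(24\sigma\delta)-1$, and we may assume $J\ge1$. For
$z\in\{0,3\eta,\dots,3(J-1)\eta\}$, let $\Phi_z$ equal $z$ on $[z,z+\eta]$
and $\Phi$ elsewhere. This map is monotone. For $0<t<\eta$, an event of
probability $4\delta$, the least fixpoint of $\Phi_z+t$ is $z+t$.

Fix such a $t$ and the random choices of the algorithm, and run it on $\Phi$.
Its queries meet at most $q$ of the intervals $[z,z+\eta]$, and its answer is
correct for at most one $z$. For a uniform $z$, the overall probability of
failure is thus at least $4\delta(1-(q+1)/J)$. This forces $q+1\ge3J/4$.
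\end{proof}

\section{Policy iteration}
\label{policy}

In this section the family is of concave type. We omit the argument $t$ of
$f_b$ when it is the current parameter.

\subsection{A comparison principle}

The following argument is classical for concave operators, see~\cite{Kra64}
and~\cite[Section~3]{GS12}.

\begin{lem}\label{lem:comparison}
Let $H:\rr^N\to(\rr\cup\{-\infty\})^N$ be monotone and concave. If a
postfixpoint of $H$ lies above a strict prefixpoint, then it lies above every
prefixpoint. Dually, if $H:\rr^N\to\rr^N$ is monotone and convex, a
prefixpoint lying below a strict postfixpoint lies below every postfixpoint.
\end{lem}

\begin{proof}
Let $z\ll H(z)$, $y\le H(y)$, $H(v)\le v$ and $z\le v$. By concavity,
$z_\theta=(1-\theta)z+\theta y$ is a strict prefixpoint for $0\le\theta<1$.
Take the largest $\theta\in[0,1]$ with $z_\theta\le v$. If $\theta<1$, then
$z_\theta\ll H(z_\theta)\le H(v)\le v$, and $\theta$ can be increased. So
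$y\le v$. For the dual statement, consider $v\mapsto-H(-v)$.
\end{proof}

\subsection{Min-policy iteration and its limit}

A \emph{policy} $\pi$ chooses an affine function $\pi_b\in A_b(t)$ for each
branch. For Shor's relaxation this is a choice of Lagrange multipliers. The
map $F^\pi(v)_i=\max_{b\in B_i}\pi_b(v)$ is monotone and convex, it is at
least $\one$ everywhere, and it is at least $F_t$ on $X$. We say that $\pi$
is \emph{selected at} $v\in X$ if $\pi_b(v)\le\max(1,f_b(v))$ for all $b$.
Then $F^\pi(v)=F_t(v)$.

\begin{algo}[Min-policy iteration]\label{algo:min}
Start from a postfixpoint $v^0\in X$ of $F_t$. While $F_t(v^k)\ne v^k$:
\begin{enumerate}[1.]
\item Take a policy $\pi^k$ selected at $v^k$. If $k\ge1$, keep $\pi_b^{k-1}$
in every branch where the new function is not strictly smaller at $v^k$.
\item Compute the least fixpoint $v^{k+1}$ of $F^{\pi^k}$, by linear
programming.
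\end{enumerate}
\end{algo}

This is the algorithm of~\cite{AGG12}, without its closure step and with the
usual rule of changing a choice only when it strictly improves. A selected
policy exists whenever the infima defining the branches with $f_b(v^k)\ge1$
are attained. This is always so for linear programs, and it follows from
Slater's condition for Shor's relaxation. \emph{All statements about
Algorithm~\ref{algo:min} assume that step~1 can be carried out.} If an
algorithm stops, we extend its sequence of iterates by a constant.

Since $v^k$ is a postfixpoint of $F^{\pi^k}$, we get by induction
\begin{equation}\label{eq:descent}
\mu(t)\le v^{k+1}\le F_t(v^k)\le v^k\qquad\text{and}\qquad
F_t(v^{k+1})\le v^{k+1}.
\end{equation}
One might expect step~2 to jump over fixpoints of $F_t$, which would make the
limit hard to control. This does not happen when the start is a strict
postfixpoint.

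\begin{thm}\label{thm:min}
Let the family be of concave type, $0<t<\sigma$ and $v^0=u$. The iterates of
Algorithm~\ref{algo:min} satisfy $\nu(t)\le v^k\le F_t^k(u)$. Consequently
$\Delta(v^k,\nu(t))\le NL\,e^{-k/\kappa(t)}$.
\end{thm}

\begin{proof}
The upper bound follows from~\eqref{eq:descent}. We show by induction that
$\nu(t)\le v^k$ and that $F^{\pi^k}$ has a strict postfixpoint $z^k\ge v^k$.
We can take $z^0=u$, because $F_t(u)\le e^{t-\sigma}u\ll u$.

Assume this for $k$. The vector $\nu(t)$ is a prefixpoint of $F^{\pi^k}$ below
$z^k$, so $\nu(t)\le v^{k+1}$ by Lemma~\ref{lem:comparison}. For
$0<\theta\le1$, the vector $z=v^{k+1}+\theta(z^k-v^{k+1})\ge v^{k+1}$ is a
strict postfixpoint of $F^{\pi^k}$, by convexity. So $\pi_b^{k+1}(z)<z_i$ for
every $b\in B_i$ whose function is unchanged. For the other branches,
$\pi^{k+1}_b(v^{k+1})<\pi_b^k(v^{k+1})\le v_i^{k+1}$, so that
$\pi_b^{k+1}(z)<z_i$ when $\theta$ is small. We take $z^{k+1}=z$ for such a
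$\theta$. The last assertion follows from Theorem~\ref{thm:kleene}.
\end{proof}

\begin{example}
Let $F(v)=\max(1,\min(2v-2,5))$, $u=6$, $\sigma=0.1$ and $F_t=e^tF$. Then
$\mu(t)=e^t$, whereas Algorithm~\ref{algo:min} returns $\nu(t)=5e^t$ for
every $t$. A perturbation alone thus does not give minimality. It has to come
from the initialization, as in Subsection~\ref{warm}.
\end{example}

\subsection{The branches near the least fixpoint}

Suppose that the switching number $D$ is finite, and fix
\begin{equation}\label{eq:Ks}
K=\frac{12NL}{\sigma\delta},\qquad
s=\min\Big(\frac1{2K},\ \frac{\sigma\delta}{8mD}\Big).
\end{equation}
A branch $b\in B_i$ is \emph{near at $t$} if
$f_b(\mu(t),t)\ge e^{-s/2}\mu_i(t)$. We call $t$ \emph{good} if
$\kappa(t)\le K$ and the set of near branches is constant on $[t-s,t+s]$. The
next lemma says that, at a good parameter, all the branches that matter have
a common strict prefixpoint close to $\mu(t)$. Ties between them are allowed.

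\begin{lem}\label{lem:near}
A uniform $t\in[0,\sigma]$ is good with probability at least $1-\delta$. If
$t$ is good and $z=\mu(t-s)$, then:
\begin{enumerate}[\upshape(1)]
\item $e^sz\le\mu(t)\le e^{Ks}z$ and $\norm{\mu(t)-z}\le RKs$;
\item $f_b(z,t)\ge e^{s/2}z_i$ for every near branch $b\in B_i$;
\item $f_b(v,t)<\mu_i(t)$ for every other branch $b\in B_i$ and every
$v\le\mu(t+s/(4K))$.
\end{enumerate}
\end{lem}

\begin{proof}
By Proposition~\ref{prop:tail}, $\kappa(t)>K$ has probability at most
$\delta/2$. The set of near branches changes at no more than $2mD$ points.
The probability that $t$ is within $s$ of one of them is at most
$4mDs/\sigma\le\delta/2$.

Assertion (1) follows from~\eqref{eq:speed} and~\eqref{eq:lip}. A near branch
is also near at $t-s$, so $f_b(z,t)\ge e^sf_b(z,t-s)\ge e^{s/2}z_i$. For (3),
put $t'=t+s/(4K)$. We may assume that $f_b(v,t)>0$. As $b$ is not near at
$t'$,
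\[
f_b(v,t)\le f_b(\mu(t'),t')<e^{-s/2}\mu_i(t')\le e^{-s/4}\mu_i(t).\qedhere
\]
\end{proof}

\subsection{Max-strategy iteration}

A \emph{strategy} $\tau$ chooses a branch $\tau(i)\in B_i$ for each $i$. It
defines the monotone concave map $F_t^\tau(v)_i=f_{\tau(i)}(v,t)$. If this
map has a prefixpoint in $X$, then it has a greatest one $v^\tau(t)$, which
is a fixpoint. It is the solution of the convex program
\begin{equation}\label{eq:convex}
\max\Big\{\sum_iv_i\ \Big|\ v\in X,\ v\le F_t^\tau(v)\Big\}.
\end{equation}
For the programs of Subsection~\ref{noise}, this is a semi-definite program
of polynomial size, by~\eqref{eq:primal}.

\begin{algo}[Max-strategy iteration]\label{algo:max}
Start from $v^0=\one$. While $F_t(v^k)\ne v^k$:
\begin{enumerate}[1.]
\item Take a strategy $\tau^k$ with $F_t^{\tau^k}(v^k)=F_t(v^k)$. If $k\ge1$,
keep $\tau^{k-1}(i)$ whenever it attains the maximum.
\item Put $v^{k+1}=v^{\tau^k}(t)$.
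\end{enumerate}
\end{algo}

This is the algorithm of~\cite{GS12} with greedy improvement, specialized to
bounded values. We include a short proof of its correctness in this setting.

\begin{lem}\label{lem:max}
For all but finitely many $t$, the iterates of Algorithm~\ref{algo:max}
satisfy
\begin{equation}\label{eq:ascent}
v^k\le F_t(v^k)\le v^{k+1}\le\mu(t),
\end{equation}
and the algorithm returns $\mu(t)$ after at most $2^m$ iterations.
\end{lem}

\begin{proof}
By Definition~\ref{def:concave}(b), if $v^\tau(t)$ exists and $t'>t$, then
$v^\tau(t')$ exists and $v^\tau(t')\gg v^\tau(t)$. If moreover
$f_b(v^\tau(t),t)>0$, then the concave function $f_b(\cdot,t')$ is finite
near $v^\tau(t')$, hence continuous there. So for each pair $(\tau,b)$ there
is at most one $t$ for which $f_b(\cdot,t)$ is positive and discontinuous at
$v^\tau(t)$. We discard these values and $t=0$.

We show by induction that $v^k\le F_t(v^k)$, that $v^k\le\mu(t)$, and that
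$F_t^{\tau^k}$ has a strict prefixpoint $z^k\le v^k$. For $k=0$ we take
$z^0=\one$, as $F_t(\one)\ge e^t\one$. Assume the claim for $k$. Then $v^k$
is a prefixpoint of $F_t^{\tau^k}$. So $v^{k+1}$ exists, $v^{k+1}\ge v^k$,
and
\[
F_t(v^k)\le F_t^{\tau^k}(v^{k+1})=v^{k+1}\le F_t(v^{k+1}).
\]
The vector $\mu(t)$ is a postfixpoint of $F_t^{\tau^k}$ above $z^k$, so
$v^{k+1}\le\mu(t)$ by Lemma~\ref{lem:comparison}. Finally take
$z^{k+1}=v^{k+1}+\theta(z^k-v^{k+1})$ with $\theta>0$ small. In a coordinate
whose branch is unchanged, the strict inequality holds by concavity. A new
branch $b\in B_i$ has $f_b(v^{k+1})>v_i^{k+1}$, and the strict inequality
holds by continuity.

The iterates are pairwise distinct, so no strategy is evaluated twice. There
are at most $2^m$ strategies, and a fixpoint below $\mu(t)$ equals $\mu(t)$.
\end{proof}

\begin{thm}\label{thm:max}
Consider an increasing family of concave type with $m$ branches and switching
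number $D<\infty$, and let $t$ be uniform in $[0,\sigma]$.
Algorithm~\ref{algo:max} almost surely returns $\mu(t)$. With probability at
least $1-\delta$, its number of iterations is
\begin{equation}\label{eq:count}
O\Big(\frac{NL}{\sigma\delta}
\Big(\log D+m\log\frac{NR}{\sigma\delta}\Big)\Big).
\end{equation}
The expected number of iterations is
$O\big(\frac{mNL}{\sigma}(\log D+m\log\frac{NR}{\sigma}+m^2)\big)$.
\end{thm}

\begin{proof}
Let $t$ be good and not among the exceptions of Lemma~\ref{lem:max}. Write
$v^*=\mu(t)$, $z=\mu(t-s)$ and $E_k=\Delta(v^k,v^*)$. By~\eqref{eq:ascent}
and Lemma~\ref{lem:contraction},
\begin{equation}\label{eq:decay}
E_{k+1}\le(1-1/K)E_k .
\end{equation}
Define the \emph{gap} of $b\in B_i$ as $g_b=v_i^*-f_b(v^*)\ge0$. If
$b=\tau^k(i)$, then
\begin{equation}\label{eq:used}
f_b(v^*)\ge f_b(v^k)\ge v_i^k,\qquad\text{so that}\qquad g_b\le RE_k .
\end{equation}

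Let $k\ge K\log(2NL/s)$. Then $E_k\le s/2$, and by~\eqref{eq:used} all
branches of $\tau^k$ are near. Let $g$ be the largest of their gaps. By
Lemma~\ref{lem:near}(2),
\[
F_t^{\tau^k}(z)\ge z+\tfrac s2\one,\qquad F_t^{\tau^k}(v^*)\ge v^*-g\one .
\]
Put $\theta=\min(1,2g/s)$. By concavity, $(1-\theta)v^*+\theta z$ is a
prefixpoint of $F_t^{\tau^k}$, so it lies below $v^{k+1}$. Hence
\[
\norm{v^*-v^{k+1}}\le\theta RKs\le2RKg .
\]
If $g=0$, the algorithm stops at $v^{k+1}$. Otherwise $E_{k+1}\le2NRKg$. Let
$j=\lceil K\log(4NR^2K)\rceil$. By~\eqref{eq:decay}, $RE_l\le g/2$ for all
$l\ge k+1+j$. By~\eqref{eq:used}, the branch of $\tau^k$ with gap $g$ occurs
in none of these $\tau^l$. Every $j+1$ iterations thus eliminate a new branch
for good. The total number of iterations is at most
$K\log(2NL/s)+1+(m+1)(j+1)$, which proves~\eqref{eq:count}.

Let $B(\delta)$ be the bound~\eqref{eq:count}. Since there are almost surely
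at most $2^m$ iterations, their expected number is at most
\[
B(1/2)+\sum_{l=1}^m2^{-l}B(2^{-l-1})+2^m\,2^{-m-1}.
\]
This is of the announced order.
\end{proof}

\subsection{Reaching the least fixpoint from above}
\label{warm}

It is proposed in~\cite{AGG12} to initialize min-policy iteration by a few
accelerated Kleene steps. We show that polynomially many such steps are
enough for minimality.

\begin{thm}\label{thm:warm}
Under the hypotheses of Theorem~\ref{thm:max}, define $K$ and $s$
by~\eqref{eq:Ks}. With probability at least $1-\delta$, the inflated
iteration with $\eta=s/(12K)$ stops after
$O\big(\frac{NL}{\sigma\delta}\log\frac{mDR}{\sigma\delta}\big)$ evaluations,
and Algorithm~\ref{algo:min}, started from its output, satisfies
\[
\norm{v^k-\mu(t)}\le R\,\big(1-1/(4K)\big)^k\qquad\text{for all }k\ge0 .
\]
\end{thm}

\begin{proof}
Let $t$ be good, and put $v^*=\mu(t)$, $z=\mu(t-s)$ and $h=v^*-z$.
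Proposition~\ref{prop:inflate} gives the number of evaluations and
\[
v^*\le v^0\le\mu(t+s/(4K))\le e^{s/4}v^*\le v^*+h .
\]
The last step uses $h\ge(1-e^{-s})v^*$. By Lemma~\ref{lem:near}(1) we also
have $h\le2Ks\,z$. So Lemma~\ref{lem:near}(2) gives
$f_b(z)\ge z_i+h_i/(4K)$ for every near branch $b\in B_i$.

Suppose that $v^k\le v^*+\theta h$ with $\theta\ge0$. For a near branch,
concavity yields
\[
f_b(v^k)\le f_b(v^*+\theta h)\le(1+\theta)f_b(v^*)-\theta f_b(z)
\le v_i^*+\theta\Big(1-\frac1{4K}\Big)h_i .
\]
The other branches satisfy $f_b(v^k)<v_i^*$, by Lemma~\ref{lem:near}(3) and
$v^k\le v^0$. Since $v^*\le v^{k+1}\le F_t(v^k)$, the result follows by
induction.
\end{proof}

\subsection{Application to quadratic templates}

\begin{thm}\label{thm:programs}
Consider a program with bounded variables and templates as in
Subsection~\ref{noise}, and let the noise level $t$ be uniform in
$[0,\sigma]$.
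\begin{enumerate}[\upshape(1)]
\item Algorithm~\ref{algo:max} almost surely computes the least fixpoint of
$\rel_t$. The expected number of semi-definite programs that it solves
exactly is polynomial in $S$, $W$ and $1/\sigma$.
\item Suppose that the data are rational and that the binary digits of $t$
can be read on demand. For $\epsilon\in(0,1)$, one can compute, with
probability at least $1-\delta$, a postfixpoint of $\rel_t$ which has the
same infinite coordinates as the least fixpoint and is within $\epsilon$ of
it in the others. The number of bit operations is polynomial in the input
length, $W$, $1/\sigma$, $1/\delta$ and $\log(1/\epsilon)$.
\end{enumerate}
\end{thm}

\begin{proof}
Assertion (1) follows from Proposition~\ref{prop:noise} and
Theorem~\ref{thm:max}.

For (2), take an integer $K\ge12RNL/(\sigma\delta)$ of that order. By
Proposition~\ref{prop:tail}, it bounds the condition number of the family of
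Proposition~\ref{prop:noise} with probability at least $1-\delta$. Run the
inflated iteration with $1/\eta=\lceil4KR/\epsilon\rceil$, and abort if it
exceeds the bound of Proposition~\ref{prop:inflate}. In its output, read the
coordinates smaller than $3$ as $-\infty$. It remains to compute
$\eta$-evaluations.

We index the maps by the noise level. Put $\gamma=\eta/2$ and take a rational
$\hat t\in[t,t+\gamma]$. Fix a branch~\eqref{eq:primal}, translated as in
Proposition~\ref{prop:noise}, and a threshold $a$. Let $\psi(Y)$ be the
largest violation among the template, test and noise constraints at level
$\hat t$ and the constraint that the objective be at least $a$. This function
is convex and piecewise affine. The set
\[
\{Y\succeq0\mid Y(1)=1,\ Y(|x|^2)\le1,\ Y(|\omega|^2)\le1\}
\]
has explicit inner and outer balls in its affine hull. So the ellipsoid
method finds the minimum of $\psi$ on it within $\gamma$, in polynomial
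time~\cite[Section~4.3]{GLS88}. If the value found exceeds $\gamma$, then
$f_b(v,t)<a$. Otherwise $f_b(v+2\gamma\one,t+3\gamma)\ge a-2\gamma$.

A binary search over $a\in[1,R+1]\cap\gamma\mathbb Z$ for each such branch,
together with the floor $1+\hat t/2$, gives a vector $y$ of polynomial bit
length with
\[
F_t(v)\le y\le F_{t+3\gamma}(v+2\gamma\one)+3\gamma\one
\le F_{t+9\gamma}(e^\eta v).
\]
As $9\gamma\le2R\eta$, this is an $\eta$-evaluation for the parameter
$t/(2R)$.
\end{proof}

\section{Quadratic convergence under independent margins}
\label{quadratic}

We return to the equations of Subsection~\ref{margins}. Thus
$F_i=\max_{b\in B_i}f_b$ with $m$ branches in all, each $f_b$ is the infimum
of a non-empty set of monotone affine functions, each $B_i$ contains the
constant $1$, and~\eqref{eq:bounded} holds. We now draw $\xi$ uniformly in
$[0,\sigma]^N$ and put
\[
F_\xi(v)_i=e^{\xi_i}F_i(v).
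\]
Its extreme fixpoints in $X$ are denoted by $\mu(\xi)$ and $\nu(\xi)$.

\begin{thm}\label{thm:quadratic}
In this setting there is an integer
$k_0=O\big(\frac{N^3L}{\sigma\delta}\log\frac{mR}{\sigma\delta}\big)$ such
that the following holds with probability at least $1-\delta$.
\begin{enumerate}[\upshape(1)]
\item Started from $u$, Algorithm~\ref{algo:min} applied to $F_\xi$ satisfies
$\norm{v^{k_0+j}-\nu(\xi)}\le2^{-2^j}$ for all $j\ge0$.
\item For an $\eta$ depending only on $N,m,R,\sigma,\delta$, the inflated
iteration stops within $k_0$ evaluations. Started from its output,
Algorithm~\ref{algo:min} satisfies $\norm{v^j-\mu(\xi)}\le2^{-2^j}$ for all
$j\ge0$.
\item If each $f_b$ is a minimum of at most $J$ affine functions on the set
$\{f_b>1\}$, the run in {\upshape(1)} terminates after
$k_0+O\big(\frac{N^2L}{\sigma\delta}\log J\big)$ iterations.
\end{enumerate}
\end{thm}

Assertion (3) applies to affine programs with linear tests and templates. In
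that case $J$ is at most the number of bases of a linear program, so $\log J$
is polynomial in the size of the program.

Every $\xi$ can be written as $\zeta+t\one$, where $t=\min_i\xi_i$ and
$\zeta$ lies on one of the $N$ lower faces of the cube. For fixed $\zeta$,
the maps $F_{\zeta+t\one}$ form an increasing family. So the previous results
apply along these \emph{diagonals} and define $\kappa(\xi)$. By Fubini's
theorem, an event that meets each diagonal in a set of $t$-measure at most
$a$ has probability at most $Na/\sigma$. (The events below are measurable,
since monotone functions on a cube are.) In particular,
\begin{equation}\label{eq:tailcube}
\Pr[\kappa(\xi)>K]\le6N^2L/(\sigma K).
\end{equation}

\subsection{The distribution of the extreme fixpoints}

Let $w$ stand for $\mu$ or $\nu$. Write $Q(v,r)$ for the closed cube of
centre $v$ and radius $r$. The set $U_b=\{f_b>1\}$ is convex and upward
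closed. Put $\gamma=\sigma\delta/(4Nm)$. Let $G$ be the set of $v$ such that
$Q(v,\gamma)\subseteq X$ and, for each $b$, the cube $Q(v,\gamma)$ is
contained in $U_b$ or disjoint from it.

\begin{lem}\label{lem:spread}
We have $\Pr[w(\xi)\notin G]\le\delta$. For every Borel set $Z\subseteq G$,
\[
\Pr[w(\xi)\in Z]\le\big(3R/(\gamma\sigma)\big)^N\vol(Z).
\]
\end{lem}

\begin{proof}
By~\eqref{eq:speed}, $w(\xi+s\one)\ge w(\xi)+s\one$ for $s\ge0$. So
$Q(w(\xi),\gamma)\subseteq X$ unless $\xi$ is within $\gamma$ of an end of
its diagonal. If this cube meets both $U_b$ and its complement, then
$w(\xi)+\gamma\one\in U_b$, and $Q(w(\xi+s\one),\gamma)\subseteq U_b$ for all
$s\ge2\gamma$. Each of these $m+1$ events therefore has measure at most
$2\gamma$ on each diagonal. Their union has probability at most
$2\gamma(m+1)N/\sigma\le\delta$.

Let $v\in G$. On $Q(v,\gamma)$, each $F_i$ is a maximum of concave functions
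with values in $[1,R]$. These are $(2R/\gamma)$-Lipschitz on $Q(v,\gamma/2)$.
Hence the map $\Xi(y)=\log y-\log F(y)$ is $(3R/\gamma)$-Lipschitz on that
cube. Covering $Z$ by small cubes shows that $\Xi(Z)$ has outer measure at
most $(3R/\gamma)^N\vol(Z)$. Since $\xi=\Xi(w(\xi))$, the event $w(\xi)\in Z$
is contained in $\Xi(Z)$.
\end{proof}

Put $r=\gamma/(4N)$. We call $v\in G$ \emph{$M$-regular} if, for each $b$
with $v\in U_b$, there is an affine function $\ell_b$ such that
\[
\ell_b(y)-M\norm{y-v}^2\le f_b(y)\le\ell_b(y)\qquad\text{for all }y\in Q(v,r).
\]
The next lemma is a quantitative substitute for Alexandrov's theorem on the
second derivatives of concave functions.

\begin{lem}\label{lem:regular}
There is $M\ge1$ with $\log M=O\big(N\log\frac{mR}{\sigma\delta}\big)$ such
that $w(\xi)$ is $M$-regular with probability at least $1-2\delta$.
\end{lem}

\begin{proof}
Fix $b$ and a line parallel to a basis vector $e_j$. The points $v$ of this
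line with $Q(v,\gamma)\subseteq X\cap U_b$ form an interval. On the
$\gamma/2$-neighbourhood of this interval, the right derivative
$\partial_jf_b$ is non-increasing, with values in $[0,2R/\gamma]$. By
Lemma~\ref{lem:maximal}, all $v$ in the interval outside a set of measure
$4R/(\gamma M')$ satisfy
\begin{equation}\label{eq:second}
|\partial_jf_b(v+se_j)-\partial_jf_b(v)|\le M'|s|\qquad\text{for }|s|<\gamma/2 .
\end{equation}
So the points $v\in G$ at which~\eqref{eq:second} fails, for some $j$ and
some $b$ with $v\in U_b$, form a Borel set of volume at most
$4mNR^N/(\gamma M')$. We take
\[
M'=\Big(\frac{3R}{\gamma\sigma}\Big)^N\frac{4mNR^N}{\gamma\delta}.
\]
By Lemma~\ref{lem:spread}, with probability at least $1-2\delta$ the point
$v=w(\xi)$ lies in $G$ and outside this set.

For such a $v\in U_b$, the concave function $f_b$ has all its partial
derivatives at $v$. They form its unique supergradient, which defines a
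tangent $\ell_b\ge f_b$. For $\norm h\le r$, concavity and the integral
of~\eqref{eq:second} give
\[
f_b(v+h)\ge\frac1N\sum_jf_b(v+Nh_je_j)\ge\ell_b(v+h)-M'N^2\norm h^2 .
\]
We put $M=M'N^2$.
\end{proof}

\subsection{One step near a regular fixpoint}

\begin{lem}\label{lem:newton}
Suppose that $\kappa(\xi)\le K$ and that $v^*=w(\xi)$ is $M$-regular, with
$M\ge1$. Put $\beta=r/(120MR^2K^2)$. If an iterate of
Algorithm~\ref{algo:min} satisfies $a:=\norm{v^k-v^*}\le\beta$, then
$v^{k+1}\le v^*+\frac{a^2}{2\beta}\one$.
\end{lem}

\begin{proof}
Let $e^{\xi_i}\pi_b$, for $b\in B_i$, be the functions of a policy selected at
$v^k$, so that $\pi_b\ge f_b$. Call $b$ \emph{relevant} if $v^*\in U_b$. A
relevant branch has $\pi_b(v^k)=f_b(v^k)$, and any other branch has
$\pi_b\le1$ below $v^k$. So below $v^k$ the map evaluated in step~2 coincides
with the monotone convex map
\[
H(y)_i=e^{\xi_i}\max\big(1,\ \max\{\pi_b(y)\mid b\in B_i\text{ relevant}\}\big).
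\]
If $H(y)\le y$, then $\min(y,v^k)$ is a postfixpoint of both maps. Hence
$v^{k+1}$ lies below every postfixpoint of $H$.

Let $a\le\rho\le r/3$ and $y\in Q(v^*,\rho)$. The point $y'=2v^k-y$ lies in
$Q(v^*,3\rho)$. For a relevant $b$,
\[
\pi_b(y)=2\pi_b(v^k)-\pi_b(y')\le2\ell_b(v^k)-\ell_b(y')+9M\rho^2
=\ell_b(y)+9M\rho^2\le f_b(y)+10M\rho^2 .
\]
As $e^{\xi_i}\le3$, this gives
\begin{equation}\label{eq:tangent}
H(y)\le F_\xi(y)+30M\rho^2\one .
\end{equation}

We use~\eqref{eq:tangent} twice. With $y=v^*$ and $\rho=a$, it gives
$H(v^*)\le v^*+30Ma^2\one$. Next let $z=w(\xi+\beta\one)$. Then
$F_\xi(z)=e^{-\beta}z\le z-\frac\beta2\one$, and $\norm{z-v^*}\le RK\beta$
by~\eqref{eq:lip}. With $\rho=RK\beta$ we have $30M\rho^2\le\beta/4$, so
$H(z)\le z-\frac\beta4\one$.

Put $\theta=120Ma^2/\beta\le1$. By convexity, $(1-\theta)v^*+\theta z$ is a
postfixpoint of $H$. Its distance to $v^*$ is at most
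$\theta RK\beta=120MRKa^2\le a^2/(2\beta)$, which proves the lemma when
step~2 is executed.

If the algorithm has stopped, then $v^{k+1}=v^k$ is a fixpoint of $F_\xi$.
Define $H$ as above from any tangents to the relevant $f_b$ at $v^k$. Then
$v^k$ is a fixpoint of $H$, and $v^k\le v^*+\beta\one\le z$
by~\eqref{eq:speed}. By Lemma~\ref{lem:comparison} it lies below every
postfixpoint of $H$, and the same bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Put $K=6N^2L/(\sigma\delta)$. By~\eqref{eq:tailcube} and
Lemma~\ref{lem:regular}, with probability at least $1-5\delta$ we have
$\kappa(\xi)\le K$ and both $\mu(\xi)$ and $\nu(\xi)$ are $M$-regular. The
number $\beta$ of Lemma~\ref{lem:newton} satisfies
$\log(1/\beta)=O(N\log\frac{mR}{\sigma\delta})$.

By Theorem~\ref{thm:min}, the run started from $u$ stays above $\nu(\xi)$,
and it is within $\beta$ of it after $\lceil K\log(NLR/\beta)\rceil$
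iterations. By Proposition~\ref{prop:inflate}, the inflated iteration with
$\eta=\beta/(3KR)$ returns a postfixpoint within $\beta$ of $\mu(\xi)$ after
$O(K\log(NL/\eta))$ evaluations. The run started there stays above $\mu(\xi)$
by~\eqref{eq:descent}. Both counts have the order announced for $k_0$. From
then on, by Lemma~\ref{lem:newton}, the error divided by $2\beta$ is at most
$1/2$ and is at most squared at each step. This proves (1) and (2).

For (3), consider the at most $mJ^2$ hyperplanes on which two distinct affine
pieces of a branch agree. The points of $X$ within distance $\rho$ of one
hyperplane have volume at most $2N\rho R^{N-1}$. By Lemma~\ref{lem:spread}
there is $\rho\le\gamma$, with
$\log(1/\rho)=O(N\log\frac{mR}{\sigma\delta}+\log J)$, such that
$Q(\nu(\xi),\rho)$ meets none of these hyperplanes, outside a further event
of probability $\delta$. Every relevant $f_b$ is then affine on this cube.
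After $O(K\log(NLR/\rho))$ iterations, $v^k$ lies in its interior. An affine
majorant of $f_b$ that touches it at $v^k$ coincides with it on the cube. So
$\nu(\xi)$ is a fixpoint of the map evaluated in step~2, and
$v^{k+1}=\nu(\xi)$. We conclude by replacing $\delta$ with $\delta/6$.
\end{proof}

\section{Conclusion and future work}

The questions of~\cite{AGG12} on Kleene iteration, minimality and complexity
have positive answers after a random perturbation that raises all the bounds.
The reason is that the extreme fixpoints are bounded monotone functions of
the perturbation, so that their slope is rarely large. This slope alone
controls Kleene iteration. Concavity then turns geometric convergence into
exact termination for max-strategy iteration, and into quadratic convergence
for min-policy iteration under independent margins.

Several problems remain. We have not tried to optimize the powers of $N$ and
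$m$, and our bounds are far above the iteration counts observed in practice.
We do not know whether one random parameter suffices for quadratic
convergence. A Gaussian perturbation of the coefficients of a program is not
monotone and is not covered here. Finally, one would like a model that
perturbs the dissipative part of a program and keeps its conservation laws
exact, so as to include symplectic schemes.

\begin{thebibliography}{CGGMP05}\small

\bibitem[ACIT26]{ACIT26} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen and
P.~Totzke. Approximating the values of concurrent stochastic games in
polynomial time. arXiv:2612.28612, 2026.

\bibitem[ACL26]{ACL26} A.~Asadi, K.~Chatterjee and R.~Luo. Algorithms with
smoothed polynomial-time complexity for deterministic discounted-sum and
mean-payoff games. arXiv:2610.14150, 2026.

\bibitem[AG13]{AG13} M.~Akian and S.~Gaubert. Policy iteration for perfect
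information stochastic mean payoff games with bounded first return times is
strongly polynomial. arXiv:1310.4953, 2013.

\bibitem[AGG12]{AGG12} A.~Adj\'e, S.~Gaubert and E.~Goubault. Coupling policy
iteration with semi-definite relaxation to compute accurate numerical
invariants in static analysis. \emph{Logical Methods in Computer Science},
8(1:01), 2012.

\bibitem[AGG14]{AGG14} A.~Adj\'e, S.~Gaubert and E.~Goubault. Computing the
smallest fixed point of order-preserving nonexpansive mappings arising in
positive stochastic games and static analysis of programs. \emph{J. Math.
Anal. Appl.}, 410, 2014.

\bibitem[BFHS26]{BFHS26} E.~Batziou, J.~Fearnley, A.~Hollender and R.~Savani.
No polynomial-time algorithm for Tarski fixed points unless cryptographic
assumptions fail. arXiv:2611.27977, 2026.

\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in
Real Algebraic Geometry}. Springer, second edition, 2006.

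\bibitem[BTN01]{BTN01} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern
Convex Optimization}. SIAM, 2001.

\bibitem[CC77]{CC77} P.~Cousot and R.~Cousot. Abstract interpretation: a
unified lattice model for static analysis of programs by construction or
approximation of fixpoints. In \emph{POPL}, 1977.

\bibitem[CGGMP05]{CGGMP05} A.~Costan, S.~Gaubert, E.~Goubault, M.~Martel and
S.~Putot. A policy iteration algorithm for computing fixed points in static
analysis of programs. In \emph{CAV}, 2005.

\bibitem[CGLRY26]{CGLRY26} X.~Chen, R.~Gao, Y.~Li, A.~Rubinstein and
M.~Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055,
2026.

\bibitem[CGLY26]{CGLY26} X.~Chen, R.~Gao, Y.~Li and M.~Yannakakis. Tarski
fixed points in quasipolynomial time. arXiv:2612.38252, 2026.

\bibitem[CY23]{CY23} M.~Christ and M.~Yannakakis. The smoothed complexity of
policy iteration for Markov decision processes. In \emph{STOC}, 2023.

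\bibitem[EPRY20]{EPRY20} K.~Etessami, C.~Papadimitriou, A.~Rubinstein and
M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of
equilibria. In \emph{ITCS}, 2020.

\bibitem[Fea10]{Fea10} J.~Fearnley. Exponential lower bounds for policy
iteration. In \emph{ICALP}, 2010.

\bibitem[Fr\"a99]{Fra99} M.~Fr\"anzle. Analysis of hybrid systems: an ounce
of realism can save an infinity of states. In \emph{CSL}, 1999.

\bibitem[Fri09]{Fri09} O.~Friedmann. An exponential lower bound for the
parity game strategy improvement algorithm as we know it. In \emph{LICS},
2009.

\bibitem[GGTZ07]{GGTZ07} S.~Gaubert, E.~Goubault, A.~Taly and S.~Zennou.
Static analysis by policy iteration on relational domains. In \emph{ESOP},
2007.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GM12]{GM12} T.~M.~Gawlitza and D.~Monniaux. Invariant generation
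through strategy iteration in succinctly represented control flow graphs.
\emph{Logical Methods in Computer Science}, 8(3:29), 2012.

\bibitem[GS12]{GS12} T.~M.~Gawlitza and H.~Seidl. Numerical invariants
through convex relaxation and max-strategy iteration. arXiv:1204.1147, 2012.

\bibitem[HMZ13]{HMZ13} T.~D.~Hansen, P.~B.~Miltersen and U.~Zwick. Strategy
iteration is strongly polynomial for 2-player turn-based stochastic games
with a constant discount factor. \emph{J. ACM}, 60(1), 2013.

\bibitem[Kra64]{Kra64} M.~A.~Krasnosel'ski\u{\i}. \emph{Positive Solutions of
Operator Equations}. Noordhoff, 1964.

\bibitem[LS26]{LS26} B.~Loff and M.~Skomra. Smoothed analysis of policy
iteration and value iteration for deterministic discounted and mean-payoff
games played on any graph. arXiv:2610.22149, 2026.

\bibitem[MS26]{MS26} D.~Monniaux and H.~Seidl. Max-policy iteration,
revisited. arXiv:2606.10717, 2026.

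\bibitem[PB79]{PB79} M.~L.~Puterman and S.~L.~Brumelle. On the convergence of
policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.},
4(1), 1979.

\bibitem[Rum98]{Rum98} S.~M.~Rump. A note on epsilon-inflation.
\emph{Reliable Computing}, 4, 1998.

\bibitem[ST04]{ST04} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of
algorithms: why the simplex algorithm usually takes polynomial time.
\emph{J. ACM}, 51(3), 2004.

\bibitem[Str88]{Str88} M.~Struwe. The existence of surfaces of constant mean
curvature with free boundaries. \emph{Acta Math.}, 160, 1988.

\bibitem[Ye11]{Ye11} Y.~Ye. The simplex and policy-iteration methods are
strongly polynomial for the Markov decision problem with a fixed discount
rate. \emph{Math. Oper. Res.}, 36(4), 2011.

\end{thebibliography}

\end{document}
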